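# A Trust Region Method for Linearly Constrained Pseudoconvex Optimization with Dimension-Free Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudoconvex functions are a natural class for conic models: at every nonstationary point they have a second order conic model with a positive semidefinite matrix. We study how many evaluations are needed to minimize such a function under linear equality constraints. Suppose that the reduced Hessian is $L$-Lipschitz and that a solution lies within distance $R$ of a feasible starting point, and let $\kappa=LR^3/\epsilon$. We construct a randomized trust region method that, with any fixed probability, comes within $\epsilon$ of the optimal value after $O(\kappa^{6/7})$ evaluations. Only $O(\kappa^{2/7})$ of them involve the Hessian. These bounds depend neither on the dimension nor on the size of the Hessian. Conversely, in sufficiently high dimension, every method whose trial points stay in a prescribed ball needs $\kappa^{3/4}$ evaluations, up to logarithmic factors. We count evaluations only, and the exact exponent remains open.

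**Key words.** trust region method, conic model, pseudoconvex function, evaluation complexity.

**AMS subject classification.** 65K05, 90C26, 90C60

## 1. Introduction

Conic models were introduced by Davidon [5] for functions that a convex quadratic describes badly. Sorensen [19] analysed their local convergence, and Di and Sun [6] combined them with trust regions. Sun, Yuan and Yuan [20] treated the problem

$$\min\ f(x)\qquad\text{s.t.}\quad A^Tx=b, \tag{1.1}$$

where $A\in R^{n\times m}$ has rank $m$. They reduce their subproblem to a quadratic one on a shifted ellipsoid and prove convergence results for the reduced gradient. Two questions remain. For which functions are conic models the right tool, and how fast can those functions be minimized?

The first question has a short answer. The conic model

$$\frac{g^Ts}{1-h^Ts}+\frac12\,\frac{s^TBs}{(1-h^Ts)^2} \tag{1.2}$$

has gradient $g$ and Hessian $B+gh^T+hg^T$ at $s=0$. Let $g\ne0$ and let $\Pi$ be the projector onto $g^\perp$. Every symmetric $H$ equals $\Pi H\Pi+gh^T+hg^T$ for some $h$. So (1.2) can match $H$ with $B\succeq0$ exactly when $H$ is positive semidefinite on $g^\perp$.

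Recall that $f$ is *pseudoconvex* if $f(v)<f(u)$ implies $\nabla f(u)^T(v-u)<0$. Such a function has convex sublevel sets, and its stationary points are global minimizers. The following criterion is classical [2, 4].

**(C)** *A $C^2$ function on an open convex set is pseudoconvex if and only if its Hessian is everywhere positive semidefinite on the orthogonal complement of its gradient, and each of its stationary points is a local minimizer.*

Thus conic models with $B\succeq0$ play the role for pseudoconvex functions that convex quadratics play for convex functions.

This paper concerns the second question. Cutting plane methods have costs that grow with the dimension. The classical dimension-free result is Nesterov's analysis of the normalized gradient method [15], see also [9, 11]. It gives $O(L_1R^2/\epsilon)$ evaluations when the gradient is $L_1$-Lipschitz. For convex functions with Lipschitz Hessian, second derivatives lower the exponent of $1/\epsilon$ to $2/7$, and this is optimal [1, 7, 13].

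Faster global rates are also known for star-convex and gradient dominated functions [17] and for tilted convex functions [12, 18]. Those assumptions tie the error to the size of the gradient. A pseudoconvex function can be arbitrarily flat far above its minimum, so these results do not cover it. Bounds for finding small gradients [10, 17] do not help for the same reason. We know of no earlier dimension-free bound that improves the exponent $1$ by using Hessians on the whole pseudoconvex class.

We prove that, for a Lipschitz Hessian, the exponent of randomized methods is at most $6/7$. We also prove that it is at least $3/4$ for methods with bounded trial points in high dimension. This rules out the convex exponent $2/7$. It also rules out $2/3$, which would result if steps of the natural trust region length $(\epsilon/L)^{1/3}$ always made progress. The method is meant to establish the bound: its constants are large, and we do not estimate the arithmetic cost of its subproblems.

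Section 2 describes the algorithm, Section 3 proves its rate of convergence, and Section 4 proves the lower bound.

## 2. Motivation and Description of the Algorithm

Let $x_0$ be feasible and let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. As in [20], we work with $\hat f(u)=f(x_0+Zu)$.

**Assumption (A).** *The function $\hat f$ is pseudoconvex on $R^{n-m}$, its Hessian is $L$-Lipschitz, and it has a minimizer of norm at most $R$. The numbers $L,R>0$ are known.*

In Sections 2 and 3 we write $f$ for $\hat f$ and scale so that $L=R=1$. We denote the minimizer by $x^*$, its value by $f^*$, and the ball of radius $2$ about the starting point by $\mathcal B$.

Our algorithm halves the error. Its input is a number $\epsilon\le1/6$ and a point $\bar x$ with

$$\bar x\in\mathcal B,\qquad f(\bar x)\le f^*+2\epsilon. \tag{2.1}$$

Put $r=\epsilon^{1/3}$. One Hessian provides a suitable scaling of the variables.

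**Lemma 2.1** *Assume (2.1) and let $M=6I+\nabla^2f(\bar x)/r$. Then $M\succeq I$ and $(x^*-\bar x)^TM(x^*-\bar x)\le225$. Moreover $f(\bar x+v)\le f(\bar x)+4\epsilon$ whenever $v^TMv\le r^2$.*

**Proof.** Let $H=\nabla^2f(\bar x)$ and $q(v)=\nabla f(\bar x)^Tv+\frac12v^THv$. For $\|v\|\le r$ the Taylor error is at most $\epsilon/6$, so $q(v)\ge-13\epsilon/6$. Since $v^THv=q(v)+q(-v)$, we get $H\succeq-5rI$ and $M\succeq I$.

If $v^TMv\le r^2$, then $\|v\|\le r$ and $v^THv\le\epsilon$. Hence $q(v)=v^THv-q(-v)\le19\epsilon/6$, which gives the last claim.

Now let $v=x^*-\bar x$ and $t=r/3$. We have $\|v\|\le3$, and $f^*\le f\le f^*+2\epsilon$ between $\bar x$ and $x^*$. Therefore

$$\tfrac14t^2v^THv=q(tv)-2q(tv/2)\le4\epsilon+\epsilon/4 .$$

Thus $v^THv\le153r$ and $v^TMv\le54+153$. □

We now take $\bar x$ as the origin and change variables so that $M=I$. The new norm dominates the old one, so the Hessian is still $1$-Lipschitz. With $\ell_0=f(\bar x)+4\epsilon$ and $K=\{f\le\ell_0\}$ we have

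$$\|x^*\|\le15,\qquad x^*\in K,\qquad\{\|v\|\le r\}\subset K. \tag{2.2}$$

Define a norm, unknown to the algorithm, by

$$\|v\|_*^2=\big(v^T\nabla^2f(x^*)v+r\|v\|^2\big)/\epsilon .$$

Taylor's formula gives

$$\|v\|_*\le1\quad\Longrightarrow\quad x^*+v\in\mathcal B\ \text{ and }\ f(x^*+v)\le f^*+\epsilon/2. \tag{2.3}$$

Normalized gradient steps make good progress when they are short in $\|\cdot\|_*$. To enforce this we maintain two points $z^+$ and $z^-$ with low function values, whose difference is a sum of randomly signed step directions. A chord of a low sublevel set cannot be very long in $\|\cdot\|_*$, so on average the steps cannot be long either.

For this purpose we need a trust region in which both points can move, and which is nearly as large as possible. As in [20, Lemma 2.1], it is an ellipsoid that need not be centred at the current point. The convex hull of a set given by two quadratic inequalities is described in [21]. We need only an approximation, but for three inequalities.

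**Lemma 2.2** *Let $B$ be a closed ball, and let the quadratics $q^+,q^-$ be convex along a subspace $V$ of codimension $k\in\{1,2\}$. For $\gamma>0$ put*

$$S=\{p\in B:\ q^\pm(p)\le0\},\qquad S'=\{p\in B:\ q^\pm(p)\le\gamma\}.$$

*Suppose that $S$ has interior points and that $q^\pm<\gamma$ on $\operatorname{conv}S$. Then there are a point $c$ and an ellipsoid $E$ centred at $0$ such that*

$$c+E\subset\operatorname{conv}S',\qquad S\subset c+100E .$$

**Proof.** Choose $p_0,\dots,p_k\in S$ whose projections onto $V^\perp$ span a simplex of largest volume. Let $\Sigma=\operatorname{conv}\{p_i\}$, with centroid $\bar p$. Since $\Sigma$ is a segment or a triangle, there is a centred $k$-dimensional ellipsoid $E_1$ with $E_1\subset\Sigma-\bar p\subset2E_1$.

The slice $S''=S'\cap(\bar p+V)$ is bounded. It is given by three convex quadratic inequalities, which hold strictly at $\bar p$. Their logarithmic barrier is self-concordant with parameter $3$. By [16, Theorems 4.1.5 and 4.2.6], its minimizer $c_0$ and its Dikin ellipsoid $E_0\subset V$ satisfy

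$$c_0+E_0\subset S''\subset c_0+(3+2\sqrt3)E_0\subset c_0+7E_0 .$$

Put $c=(c_0+\bar p)/2$ and define $E$ by $\|u_0+u_1\|_E^2=4\|u_0\|_{E_0}^2+4\|u_1\|_{E_1}^2$. Then $c+E\subset\frac12S''+\frac12\Sigma\subset\operatorname{conv}S'$.

Write $p\in S$ as $\sum\beta_ip_i+v$ with $\sum\beta_i=1$ and $v\in V$. Maximality of the volume gives $|\beta_i|\le1$. Hence

$$\bar p+\frac v{k+1}=\frac{p+\sum(1-\beta_i)p_i}{k+1}\in\operatorname{conv}S\cap(\bar p+V)\subset S'',$$

and so $v\in42E_0$. Also $\sum\beta_i(p_i-\bar p)\in6E_1$. Thus $p-c\in46E_0+6E_1\subset100E$. □

Below, $\langle\cdot,\cdot\rangle_E$ is the inner product with unit ball $E$, and $C_1$ is a large absolute integer.

**Algorithm 2.3** *(Trust Region Algorithm for Halving the Error)*

*Step 0.* Given $\bar x$ and $\epsilon$, change variables as above. Set
$$N=\lceil\epsilon^{-2/7}\rceil,\quad J=C_1N^2,\quad\delta=N^{-1/2},\quad\eta=\tfrac16\big(\delta/(4N)\big)^3 .$$
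Set $\ell=\ell_0$ and $y=z^+=z^-=0$. Perform Steps 1–5 $N$ times.

*Step 1.* Let $B$ be the ball of radius $\delta$ about $y$, and put
$$\mathcal A^\pm(p)=(1-1/N)z^\pm+p/(4N).$$
Let $q^\pm$ be the second order Taylor polynomials of $f\circ\mathcal A^\pm-\ell-\eta$ at $y$. Obtain $c$ and $E$ from Lemma 2.2 with $\gamma=3\eta$.

*Step 2.* Set $u_0=c$. For $j=0,\dots,J-1$, let $a_j=\nabla f(u_j)$ if $u_j\in\mathcal B$. Otherwise take $a_j\ne0$ with $a_j^T(x-u_j)\le0$ on $\mathcal B$. Let $e_j$ minimize $a_j^Te$ over $E$, and set $u_{j+1}=u_j+e_j/\sqrt J$. Finally put
$$\lambda(p)=\frac{\langle u_J-c,\ p-y\rangle_E}{\max\{1,\|u_J-c\|_E\}} .$$

*Step 3.* Let $\mathcal P$ be the whole space. While $\mathcal P\cap B\cap\{\lambda\ge201\}$ is nonempty, let $p$ be its point nearest to $y$, compute $a=\nabla f(p/4)$, and add the constraint $a^Tx\le a^Tp/2$ to $\mathcal P$.

*Step 4.* Let $y'$ maximize $\lambda(p)-201N\|p-y\|^2$ over $\mathcal P$. While $f(y'/2)>\ell_0$, compute $a=\nabla f(y'/2)$ and replace $y'$ by $y'-ra/\|a\|$.

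*Step 5.* Draw $\xi$ uniformly from the list $\pm e_0,\dots,\pm e_{J-1}$. Set $z^\pm:=\mathcal A^\pm(c\pm\xi)$, $y:=y'$ and $\ell:=\ell+5\eta$.

Every evaluation includes the function value, and the output is the best evaluated point of $\mathcal B$. If a computed gradient vanishes, we have an exact solution and stop altogether. A run is also cut off if a step is undefined, if it would exceed $(C_1+300)N^3$ evaluations, or if a trial point is farther than $20$ from the starting point in the original norm. We shall see that under (2.1) no cut-off precedes success. A run uses at most $2N+1$ Hessians.

## 3. Global Rate of Convergence

Throughout this section Assumption (A) holds, and (2.1) holds up to Theorem 3.4. The first lemma bounds the chords of a low sublevel set.

**Lemma 3.1** *Let $f(z^\pm)\le f^*+7\epsilon$ and $\|z^\pm-x^*\|\le23$. Then $W=z^+-z^-$ satisfies*

$$\|W\|_*^2\le56N+24N^3\|W\|^2 .$$

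**Proof.** Let $t=\epsilon^{1/7}$. The segment joining the two points $x^*+t(z^\pm-x^*)$ lies within $23t$ of $x^*$. On it $f^*\le f\le f^*+7\epsilon$, because sublevel sets are convex. The central second difference on this segment gives

$$\tfrac14t^2\big(W^T\nabla^2f(x^*)W-23t\|W\|^2\big)\le14\epsilon .$$

Since $r\le t$, we get $\|W\|_*^2\le56\epsilon^{-2/7}+24\epsilon^{-6/7}\|W\|^2$. □

We say that *success* occurs when the algorithm evaluates a stationary point, or a point of $\mathcal B$ with $f\le f^*+\epsilon$. For each iteration put

$$Q=\frac1J\sum_j\|e_j\|_*^2 .$$

**Lemma 3.2** *Suppose that an iteration starts with $y\in2K$ and $f(z^\pm)\le\ell$. Then Step 1 is well defined unless it finds a stationary point. If no success occurs, the iteration is well defined and preserves these two properties, and*

$$\|y'-x^*\|^2\le\|y-x^*\|^2+\frac{302-(J/Q)^{1/4}}{201N}-\nu r^2, \tag{3.1}$$

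*where $\nu$ is the number of replacements in Step 4. Step 3 uses at most $1+\delta^2/(4r^2)$ evaluations.*

**Proof.** *Steps 1 and 5.* The Taylor error of $q^\pm$ on $B$ is at most $\eta$. For $p\in4K$, the point $\mathcal A^\pm(p)$ is a convex combination of $z^\pm$ and a point of $K$, so $f(\mathcal A^\pm(p))\le\ell$. Thus $4K\cap B\subset S$. By (2.2), $y$ is an interior point of $4K$, and hence of $S$.

On $S$ we have $f\circ\mathcal A^\pm\le\ell+2\eta$. This bound extends to $\operatorname{conv}S$, where it gives $q^\pm\le2\eta$. By (C), both $q^\pm$ are convex along the subspace orthogonal to $\nabla q^+(y)$ and $\nabla q^-(y)$. So Lemma 2.2 applies.

In the same way $f\circ\mathcal A^\pm\le\ell+5\eta$ on $\operatorname{conv}S'$. This set contains $c\pm\xi$, so Step 5 preserves $f(z^\pm)\le\ell$.

*Step 2.* We use the argument of [15] in the norm of $E$. The functional $-a_j^T(\cdot)$ is a positive multiple of $\langle e_j,\cdot\rangle_E$. In the absence of success, (2.3) and pseudoconvexity give

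$$\langle e_j,\,x^*+v-u_j\rangle_E\ge0\qquad\text{whenever }\|v\|_*\le1 .$$

Taking $v=-e_j/\|e_j\|_*$ yields $\langle e_j,x^*-u_j\rangle_E\ge1/\|e_j\|_*$. Put $\Delta=u_J-c$ and $\Gamma=\sqrt{J/Q}$. Summing over the steps and using Jensen's inequality, we obtain

$$2\langle\Delta,x^*-c\rangle_E-\|\Delta\|_E^2=\|c-x^*\|_E^2-\|u_J-x^*\|_E^2\ge2\Gamma-1 .$$

Hence $\lambda(x^*)-\lambda(c)$ is at least $\Gamma-\frac12$ if $\|\Delta\|_E\le1$, and at least $\sqrt{2\Gamma}-\frac12$ otherwise. In both cases it is at least $\sqrt\Gamma-1$. Since $y\in S\subset c+100E$, it follows that

$$\lambda(x^*)\ge\sqrt\Gamma-101,\qquad\lambda\le200\ \text{ on }4K\cap B. \tag{3.2}$$

*Step 3.* If $u\notin K$ and $a=\nabla f(u)$, pseudoconvexity and (2.2) give

$$a^Tx\le a^Tu\quad(x\in K),\qquad r\|a\|\le a^Tu. \tag{3.3}$$

By (3.2), each point $p$ chosen in Step 3 has $p/4\notin K$. By (3.3), the new halfspace contains $2K$ and is at distance at least $2r$ from $p$. The projection inequality then shows that $\|p-y\|^2$ increases by at least $4r^2$ from one point to the next. This proves the count. At the end $2K\subset\mathcal P$, and $\lambda<201$ on $\mathcal P\cap B$.

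*Step 4.* The concave objective vanishes at $y$ and is negative on $\mathcal P\cap\partial B$. So its maximizer $y'$ lies in $B$, and $\lambda(y')<201$. Since $x^*\in\mathcal P$, strong concavity gives

$$\lambda(x^*)-201N\|x^*-y\|^2\le201-201N\|x^*-y'\|^2 .$$

With (3.2), this is (3.1) before the replacements. At each replacement, (3.3) with $u=y'/2$ gives $a^T(y'-x^*)\ge r\|a\|$. So $\|y'-x^*\|^2$ falls by at least $r^2$. The loop therefore ends, and it ends with $y'\in2K$. □

**Theorem 3.3** *If $C_1$ is large enough, Algorithm 2.3 succeeds with probability at least $1/2$.*

**Proof.** Ignore the cut-offs at first. Let $I_i=1$ if no success has occurred by the end of Step 4 of iteration $i$, and $I_i=0$ otherwise. Put $\sigma=\sum_{i\le N}I_i$.

By (2.2) and (3.1), during the first $\sigma$ iterations all points $y$ and $y'$ have squared distance at most $227$ from $x^*$. These iterations make at most $227/r^2$ replacements in total. The points $z^\pm$ are convex combinations of $0$ and of points $p/4$, with $p$ in one of the balls $B$. Hence $\|z^\pm\|\le8$ and $\|z^\pm-x^*\|\le23$. Also $5N\eta\le\epsilon$, so $f(z^\pm)\le f^*+7\epsilon$.

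Up to the first success, the number of evaluations is at most $1+N(J+4)+228/r^2\le(C_1+300)N^3$. Each trial point lies in $\mathcal B$ or within $16$ of $\bar x$. Thus no cut-off precedes success.

Let $W_i=z^+-z^-$ after iteration $i$. Then $W_i=(1-1/N)W_{i-1}+\xi_i/(2N)$, and so

$$X:=(1-1/N)^{-\sigma}W_\sigma=\frac1{2N}\sum_{i=1}^NI_i\,(1-1/N)^{-i}\xi_i .$$

The weights $(1-1/N)^{-i}$ lie in $[1,4]$. Both $I_i$ and $Q_i$ are determined before $\xi_i$ is drawn. Given the past, $\xi_i$ has mean zero and $\|\xi_i\|_*^2$ has mean $Q_i$. Also $\|\xi_i\|\le\delta$, because $c+E\subset B$. Both norms come from fixed inner products, so the cross terms vanish in expectation:

$$\mathbf E\|X\|^2\le\frac4{N^2},\qquad\mathbf E\|X\|_*^2\ge\frac1{4N^2}\sum_i\mathbf E\,I_iQ_i .$$

Lemma 3.1 gives $\|X\|_*^2\le896N+24N^3\|X\|^2$. Consequently

$$\sum_i\mathbf E\,I_iQ_i\le4000N^3. \tag{3.4}$$

If the run fails, all $I_i$ equal $1$. Summing (3.1) then gives $N^{-1}\sum_i(J/Q_i)^{1/4}\le46000$. By Jensen's inequality, $\sum_iQ_i\ge C_1N^3/46000^4$. By (3.4), this has probability at most $1/2$ when $C_1$ is large. □

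**Theorem 3.4** *Let Assumption (A) hold, let $\kappa=LR^3/\epsilon\ge1$, and let $0<\beta<1$. There is a randomized method that, with probability at least $1-\beta$, returns a feasible point of (1.1) with $f\le f^*+\epsilon$. It uses*

$$O\big(\kappa^{6/7}\log(2/\beta)\big)$$

*function and gradient evaluations and $O(\kappa^{2/7}\log(2/\beta))$ Hessian evaluations, with absolute constants. All its trial points are feasible and lie within $20R$ of $x_0$.*

**Proof.** Scale so that $L=R=1$. First minimize the second order Taylor polynomial at the starting point over the unit ball. The resulting error is at most $1/3$.

Put $\epsilon_j=2^{-j}/3$, and let $s\ge0$ be the first index with $\epsilon_s\le\epsilon$. For $j=1,\dots,s$, run Algorithm 2.3 with $\epsilon_j$ independently $\lceil\log_2(1/\beta)\rceil+s-j+1$ times, and pass the best output to the next stage.

If the earlier stages succeed, Theorem 3.3 shows that stage $j$ fails with probability at most $\beta2^{-(s-j+1)}$. These probabilities sum to at most $\beta$. A run in stage $j$ costs $O(\epsilon_j^{-6/7})$ evaluations and $O(\epsilon_j^{-2/7})$ Hessians. Summing over $j$ gives the result. □

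## 4. A Lower Bound

The notation of this section is independent of Sections 2 and 3. We construct a function of $(x,t)\in R^T\times R$. For large $t$ it is a chain in the sense of Nemirovski and Yudin [14], which discloses one coordinate per evaluation. For smaller $t$ it is essentially a conic function, whose sublevel sets narrow toward its horizon. Near the horizon there is room for a well that is both narrow and deep.

Let $P$ be a large power of $2$. Put $T=P^6$, $\varsigma=1/(64T)$ and $e=(1,\dots,1)^T$. We write $u\lesssim v$ if $u\le C(\log P)^Cv$ for an absolute constant $C$. Bounds on third derivatives are meant almost everywhere. We call a $C^2$ function $u\ge0$ with locally Lipschitz Hessian *regular* if

$$\|D^ju\|\lesssim u^{1-j/3}\qquad(j=1,2,3).$$

The sum of two regular functions is regular.

We use three auxiliary functions.

* Let $\mu(u,v)=(u+v)\,\mu_0\big(\frac{u-v}{u+v}\big)$ for $u,v\ge0$, where $\mu_0$ is smooth, even and convex, and $\mu_0(z)=(1+|z|)/2$ for $|z|\ge1/3$. Then $\mu$ is convex, nondecreasing, homogeneous of degree one, and at least $\max\{u,v\}$. It equals the larger argument when that is at least twice the other.
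* Let $\varphi(v)=v_+^3/(1+v_+)$. The function $\sqrt\varphi$ is convex, nondecreasing and $1$-Lipschitz.
* Let $\psi(v)$ equal $0$ for $v\le0$, $v^3-v^4/2$ on $[0,1]$, and $v-\frac12$ for $v\ge1$. It is convex, and $0\le\psi'\le1$.

The following function penalizes $x$ unless it is nearly a nonincreasing sequence in $[0,1]$:

$$\Phi(x)=\sum_{i<j}\frac{\varphi\big(\mu(2(-x_i-\varsigma)_+,\ (x_j-x_i-2\varsigma)_+)\big)}{j-i}+\sum_i\big[\varphi(-x_i-\varsigma)+\varphi(x_i-1)\big].$$

**Lemma 4.1** *The function $\Phi$ is convex, $\|D\Phi\|\lesssim\sqrt\Phi$, and $\|D^2\Phi\|,\|D^3\Phi\|\lesssim1$. For any absolute constant $C_2>0$ there is a function $G\ge0$ such that $G(e)=0$, $\sqrt G$ is convex, and*

$$\|DG\|\lesssim\sqrt G,\qquad\|D^2G\|\lesssim1,\qquad\|D^3G\|\lesssim1/P, \tag{4.1}$$

$$C_2\big(\Phi(x)+4\|x-e\|_\infty^2\big)\le G(x)\lesssim P^2(1+\Phi(x)). \tag{4.2}$$

**Proof.** The function $\varphi(\mu(u_+,v_+))$ equals $\varphi(u)$ or $\varphi(v)$ outside the sector $u/2\le v\le2u$. In that sector $\|D^j\mu\|=O(\mu^{1-j})$. So this function is $C^2$ with bounded second and third derivatives.

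Each coordinate occurs in $\Phi$ with total weight $O(\log T)$. Hence $\|D^2\Phi\|\lesssim1$ and $|D^3\Phi[v,v,v]|\lesssim\|v\|_3^3$. Moreover $\sqrt\Phi$ is a weighted Euclidean norm of nonnegative convex functions. It is therefore convex, with Lipschitz constant $\lesssim1$.

We next show that $x$ is close to a monotone sequence. The averaging argument is familiar from monotonicity testing [8]. Put $v_{ij}=v_{ji}=(x_j-x_i)_+$ for $i\le j$, and $b_i^2=\sum_{j\ne i}v_{ij}^2/|i-j|$. For $i<j$, averaging $x_j-x_i\le v_{il}+v_{lj}$ over $i<l\le j$ gives $x_j-x_i\le b_i+b_j$. So the nonincreasing sequence $\min_{i\le j}(x_i+b_i)$ differs from $x_j$ by at most $b_j$. Let $c$ be its truncation to $[0,1]$. The inequality $v_+^2\le2P^2\varphi(v)+P^{-4}$ yields

$$\|x-c\|^2\le2\sum_ib_i^2+2\sum_i\operatorname{dist}(x_i,[0,1])^2\lesssim P^2(1+\Phi(x)).$$

Let $h_I$ be the orthonormal Haar basis of $R^T$, with supports $I$, including the constant vector. Put

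$$Q(v)=\sum_I\min\{1,P^2/|I|\}\,(h_I^Tv)^2 .$$

Then $Q(v)\le\|v\|^2$, and the Cauchy–Schwarz inequality gives $\|v\|_\infty^2\le2Q(v)$. At each dyadic scale the oscillations of $c$ sum to at most $1$, so $Q(c-e)\lesssim P^2$. It follows that $Q(x-e)\lesssim P^2(1+\Phi(x))$.

Let $U$ be the operator that averages over dyadic blocks of length $P^2$. Then $\|x-Ux\|^2\le Q(x-e)$ and $\|Uv\|_3^3\le\|v\|^3/P$. In particular

$$\big|\sqrt{\Phi(x)}-\sqrt{\Phi(Ux)}\big|\lesssim\sqrt{Q(x-e)} .$$

All the claims now hold for $G(x)=\Lambda\,[Q(x-e)+\Phi(Ux)]$ with a sufficiently large $\Lambda\lesssim1$. □

**The chain.** Put $l_k=\frac14-x_k-4k\varsigma$ and $\nu_1=l_1$. For $k>1$ let $\nu_k$ be a smoothed maximum of $\nu_{k-1}$ and $l_k$. We use a convex nondecreasing smoothing with bounded derivatives, which exceeds the maximum by at most $\varsigma$ and equals it when the arguments differ by at least $\varsigma$. Then $\nu_T\le\|x-e\|_\infty-\frac12$. Define

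$$\Omega=\psi(\Phi-1)+\alpha\,\psi(\nu_T),$$

where $\alpha\in(0,1]$ is so small that the second term is regular. Then $\Omega$ is convex and regular. By (4.2),

$$\Omega\le G/C_2,\qquad\text{and}\qquad\Omega=0\ \text{ if }G\le C_2. \tag{4.3}$$

Suppose that $|x_j|<\varsigma$ for all $j\ge k$, where $k\le T$. In each term of $\Phi$ with $j\ge k$, the value of $\mu$ is its first argument, and this vanishes if also $i\ge k$. Furthermore $\nu_T=\nu_k\ge1/8$. On this open set, therefore,

$$\Omega\ \text{depends only on }x_1,\dots,x_k,\qquad\Omega\ge\alpha\psi(1/8). \tag{4.4}$$

**The conic part.** For $t>0$ put $\tau=t/P^2$. Choose a smooth nondecreasing $w(\tau)$ that is concave on $(0,4]$, equals $\tau$ on $(0,2]$, and equals $(\tau+\frac52)/2$ on $[3,4]$. Continue it so that on $[3,\infty)$ the function $\omega=\sqrt w$ has these properties:

* it is concave and comparable to $\min\{\tau,P_1\}$;
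* it is constant for $\tau\ge P_1$;
* $|\omega^{(j)}|=O(\omega/\tau^j)$ for $j\le3$.

By (4.2), we can choose $P_1\lesssim P$ so that

$$G/w\le(1+\Phi)/16\qquad(\tau\ge P_1). \tag{4.5}$$

Let $\gamma\ge8$ be an absolute constant, fixed in Lemma 4.2, and take $C_2=8\gamma+16$. Put

$$g(\tau)=\gamma\Big[\frac{\tau+5/2}2-\frac{(3-\tau)^3}{27}\Big]\quad(\tau\le3),\qquad g=\gamma w\quad(\tau\ge3),$$

$$\chi(\tau)=\big(1-(\tau-1)_+^3\big)_+^4,\qquad p(\tau)=\alpha'\tau^{k_0}.$$

The absolute integer $k_0\ge3$ is so large that $\omega p$ is convex on $[3,\infty)$. The number $\alpha'>0$ will be very small. Define

$$\Gamma=G(x)+P^2(1-t/P)_+^3-g(\tau),\qquad y=\Gamma/w,$$

$$F(y,\tau)=\psi(y)+\chi(\tau)\big(y-\psi(y)\big),\qquad a=F(y,\tau)+p(\tau).$$

Finally, with $q=\log_2P$, put

$$f_0=a\quad(\tau<4),\qquad f_0=\mu\big(a^q,\ \Omega^q/\omega\big)^{1/q}\quad(\tau>3).$$

The two definitions agree for $3<\tau<4$. Indeed, by (4.3), either $\Omega=0$, or $G>C_2$ and $a\ge G/4-\gamma-\frac12\ge G/8\ge2\Omega$.

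**Lemma 4.2** *If $\gamma$ is a sufficiently large absolute constant, then $f_0$ is pseudoconvex on $\{t>0\}$.*

**Proof.** We verify the local conditions of (C).

*The region $\tau<1$.* Here $f_0=(\Gamma+\tau p)/\tau$ is a convex function divided by a positive linear one. It is pseudoconvex.

*The region $\tau>3$.* Let $\Psi$ be convex and nondecreasing on $[0,\infty)$ with $\Psi(0)=0$. Then $\omega\Psi(\zeta/\omega)$ is jointly convex in $(\zeta,\omega)$, nondecreasing in $\zeta$ and nonincreasing in $\omega$.

Taking $\Psi(\zeta)=\psi(\zeta^2-\gamma)$ and $\zeta=\sqrt G$ shows that $\omega a$ is convex in $(x,t)$. Taking $\Psi(\zeta)=\zeta^q$ and $\zeta=\omega a$ shows that $\omega a^q$ is convex. So

$$f_0^q=\mu(\omega a^q,\Omega^q)/\omega$$

is a positive convex function divided by a positive concave one, and $f_0$ is pseudoconvex in this region. Since $f_0(x,t)\ge p(\tau)=f_0(e,t)$ and $p$ is strictly increasing, the region contains no minimizer and hence no stationary point.

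*The region $1\le\tau\le3$.* If $F_y=0$, then $\tau\ge2$ and $y\le0$. At such a point $f_0$ has the gradient and Hessian of $p$, and the conditions hold.

Now let $F_y>0$. A stationary point would have $\nabla G=0$, hence $x=e$, $y<0$ and $\tau<2$. But there $f_0(e,t)=-\chi g/\tau+p$ has a positive derivative. So the point is not stationary.

The sublevel set through the point is locally $\{G(x)\le g+wY\}$, where $Y(\tau)$ solves $F(Y,\tau)+p(\tau)=\text{const}$. It suffices to show that $(g+wY)''\le0$.

For $\tau\ge2$, the function $Y$ is positive with $Y',Y''\le0$, while $w'\ge0$ and $w'',g''\le0$. The claim follows.

For $1\le\tau<2$ we have $w=\tau$. Differentiate twice and use $F_{yy},p',p''\ge0$ and $F_{y\tau}\le0$. This gives

$$Y'\le-\frac{F_\tau}{F_y},\qquad Y''\le\frac{2F_{y\tau}F_\tau}{F_y^2}-\frac{F_{\tau\tau}}{F_y}. \tag{4.6}$$

If $y\le0$, the right sides are $-y\chi'/\chi$ and $y\chi\,(1/\chi)''$. Both are nonpositive, because $1/\chi$ is convex and nondecreasing.

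If $y>0$, put $y_1=\min\{y,1\}$. Then $\max\{\chi,y_1^2\}\le F_y\le1$ and $0\le y-\psi(y)\le y_1$. Since $\chi'=O(\chi^{3/4})$ and $\chi''=O(\chi^{1/2})$, we get

$$F_\tau=O(F_y^{5/4}),\qquad F_{y\tau}=O(F_y^{3/4}),\qquad F_{\tau\tau}=O(F_y).$$

By (4.6), $(\tau Y)''$ is bounded above by an absolute constant that does not depend on $\gamma$. As $g''\le-2\gamma/9$ on $[1,2]$, a large $\gamma$ completes the proof. □

**Lemma 4.3** *On $\{f_0\le P^3/5\}$ we have $\|D^jf_0\|\lesssim P^{3-j}$ for $j=1,2,3$.*

**Proof.** If $t\le P/2$, then $f_0\ge2P(P^2/8-3\gamma)>P^3/5$. So $t>P/2$ on the set in question.

Let $\tau\le1$. Then $f_0=P^2\Gamma/t+p$, and the bound on $f_0$ gives $G\lesssim Pt$. By (4.1), $\|D^j\Gamma\|\lesssim t^{2-j}$ for $j=0,1,2$, and $\|D^3\Gamma\|\lesssim1/P$. The product rule gives the claim.

Let $\tau\ge1$. Then $w\ge1$ and $-3\gamma\le y\lesssim P^3$. Each derivative of $1/w$, $g/w$ or $\chi$ with respect to $t$ contributes a factor $O(P^{-2})$. By (4.1),

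$$\|Dy\|\lesssim\sqrt{1+|y|},\qquad\|D^2y\|,\ \|D^3y\|\lesssim1 .$$

For $y\ge1$, the function $\psi(y)$ is affine and $y-\psi(y)$ is constant. The claim follows for $\tau<4$.

For $\tau>3$, the same estimates show that $\psi(y)$ is regular. The functions $p$ and $\tilde\Omega=\Omega\,\omega^{-1/q}$ are regular as well, since they are at most $P^3\le t^3$. Now $f_0$ is a homogeneous function of degree one of $(a,\tilde\Omega)$. It equals one of its arguments unless they are comparable, and in that case its derivatives of order $j$ in these arguments are $\lesssim f_0^{1-j}$. So $f_0$ is regular, which gives the claim. □

It remains to remove the pole at $t=0$. Put $t^0=2P_1P^2$.

**Lemma 4.4** *For sufficiently small $\alpha'$ there is a pseudoconvex function $f_2$ on $R^{T+1}$ with the following properties.*

1. *Its Hessian has Lipschitz constant $\lesssim1$.*
2. *Its minimum is at most $-P$ and is attained at distance $\lesssim P^3$ from $(0,t^0)$.*
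3. *Let $k\le T$. On the set where $|t-t^0|<\varsigma$ and $|x_j|<\varsigma$ for all $j\ge k$, the function is positive and depends only on $x_1,\dots,x_k$.*

**Proof.** We translate the high sublevel sets of $f_0$. Choose a smooth nondecreasing unbounded $\theta(s)$ that vanishes for $s\le P^3/5$ and satisfies $\theta'(s)\le1/(2s)$ beyond that point. Define $f_1(x,t)$ as the root $s$ of

$$f_0(x,t+\theta(s))-s=0 .$$

The left side is defined on the interval of $s$ where $t+\theta(s)>0$. It is positive near the left end, because $f_0\to\infty$ as $t\downarrow0$. It is negative for large $s$, because $f_0$ grows polynomially in $t$. Where $f_0\ge P^3/5$, only the term $p$ can make $f_0$ increase with $t$, so $\partial_tf_0\le f_0$ there. Thus the left side has a negative derivative at every root, and the root is unique.

By the implicit function theorem, $f_1$ has a locally Lipschitz Hessian, and its gradient is a positive multiple of that of $f_0$ at the shifted point. Its sublevel sets are translates of those of $f_0$, so they are convex and compact. Its stationary points are minimizers. By (C) it is pseudoconvex. It agrees with $f_0$ below the level $P^3/5$.

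Let $f_2=S\circ f_1$, where $S$ is smooth, $S'>0$, $S(s)=s$ for $s\le P^3/10$, and $S^{(j)}=O(P^{3-3j})$ for $j=1,2,3$. By compactness of the sublevel sets, we can take these three derivatives so small beyond $P^3/6$ that $\|D^3f_2\|\le1$ there. Below that level Lemma 4.3 gives $\|D^3f_2\|\lesssim1$. This proves property 1.

We have $f_0(e,P)\le-\gamma P/4+1\le-P$. Negative values require $\tau<2$ and $G<g\le C_2$, hence $\|x-e\|_\infty\le\frac12$. This proves property 2.

For property 3, let $\tau\ge P_1$. There $\omega$ is constant, so $\tilde\Omega$ depends only on $x$, and $\Omega/4\le\tilde\Omega\le\Omega$. By (4.5) and the convexity of $\psi$,

$$\psi(y)\le\psi\big((\Phi-1)/16\big)\le\Omega/16 .$$

If also $p\le\Omega/16$, then $a\le\tilde\Omega/2$ and $f_0=\tilde\Omega$.

Now take $(x,t)$ as in property 3 and $s=\tilde\Omega(x)$. At $t+\theta(s)$ we have $\tau\ge P_1$ and

$$p\le\alpha'\big(3P_1+\log(2+\Omega)\big)^{k_0}.$$

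By the lower bound in (4.4), this is at most $\Omega/16$ for all such $x$ if $\alpha'$ is small. Hence $f_1(x,t)=\tilde\Omega(x)$, and (4.4) gives property 3. □

**Theorem 4.5** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa=LR^3/\epsilon\ge\kappa_0$ and $\varrho>0$, and let $n-m$ be sufficiently large in terms of $\kappa$ and $\varrho/R$. Consider a method, possibly randomized, whose trial points and feasible output lie within $\varrho$ of $x_0$. Suppose that it evaluates $f$, $\nabla f$ and $\nabla^2f$ at no more than*

$$c\,\kappa^{3/4}/(\log\kappa)^C$$

*points. Then for some $f$ satisfying Assumption (A), its error exceeds $\epsilon$ with probability at least $1/2$.*

**Proof.** We use the standard random rotation argument, see for example [3]. Put $d=n-m$. Draw a uniformly random orthonormal system $v_1,\dots,v_{T+1}$ in $R^d$, and set

$$\hat f(u)=f_2(v_1^Tu,\dots,v_T^Tu,\ t^0+v_{T+1}^Tu),\qquad f(x)=\hat f(Z^T(x-x_0)).$$

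Infeasible trial points give no additional information. Let $\varrho'$ bound the norms of the trial points in these units. Suppose that the method makes $T-1$ evaluations, and count its output as the $T$th trial point.

By Lemma 4.4, on the open set where $|v_j^Tu|<\varsigma$ for all $j\ge k$, the function $\hat f$ agrees with a function determined by $v_1,\dots,v_k$. Simulate the method by answering its $k$th query with that function, extended arbitrarily outside its domain. The $k$th simulated point $u_k$ then depends only on the random seed and on $v_1,\dots,v_{k-1}$.

Given these data, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Chebyshev's inequality gives

$$\Pr\big(|v_j^Tu_k|\ge\varsigma\big)\le\frac{\varrho'^2}{\varsigma^2(d-T)} .$$

For large $d$, with probability at least $1/2$ none of these events occurs. In that case the simulated and actual runs coincide by induction. The output then has positive value, so its error exceeds $P$. By averaging, some fixed orthonormal system gives this error with probability at least $1/2$.

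Finally, rescale the variables and the values so that the Lipschitz constant is at most $L$ and a minimizer lies within distance $R$. By Lemma 4.4, the error becomes at least $LR^3P^{-8}$ divided by a fixed power of $\log P$. Choose the largest power of two $P$ for which this is at least $\epsilon$. Then $T-1=P^6-1\ge c\,\kappa^{3/4}/(\log\kappa)^C$. □

The method of Theorem 3.4 belongs to the class of Theorem 4.5, with $\varrho=20R$. The optimal exponent for this class therefore lies in $[3/4,\,6/7]$. We do not claim that either endpoint is sharp.
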